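# Agnostic Learning of Low-Rank Distributions from Sparse Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank distribution over $k\times k$ pairs can be learned efficiently from a number of samples linear in $k$. The known guarantees in this regime need the rank to be exactly low. We remove this assumption. For an arbitrary distribution, a convex program with $O(kr^2\varepsilon^{-3}\log^5(2r/\varepsilon))$ samples matches the log-loss of the best rank-$r$ model up to $\varepsilon$. It also matches the best squared Hellinger error up to a universal factor plus $\varepsilon$. The guarantee extends to all models whose canonical correlations sum to at most $r$, and for this class the sample size is optimal up to the logarithmic factor. Assuming hardness below the Kesten–Stigum threshold, we further prove that efficient learners with $O(k)$ samples can have neither a near-linear dependence on the rank nor a constant approximation factor in total variation.

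## 1 Introduction

Word co-occurrences, purchases and messages are all samples from a distribution $P$ over pairs $(i,j)\in[k]^2$. Learning a general $P$ takes order $k^2$ samples, while in practice most symbols appear only a few times. Latent variable models address this by fitting a matrix of small rank $r$ (Hofmann, 1999).

When $P$ has exactly this form, the problem is well understood. Huang et al. (2018) give an efficient algorithm with sample size linear in $k$ for a subclass of low-rank matrices. Jain & Orlitsky (2020) cover all of them with a nearly optimal dependence on $r$. However, real distributions are at best close to low rank. Huang et al. (2018, Section 1) raise the problem of "recovering low-rank approximations to arbitrary probability matrices, in the sparse data regime". To our knowledge, it has remained open.

The available tools fall short in different ways. Truncated SVD can lose the entire signal to a contamination of mass about $1/\sqrt r$ (see Section 2). Robust estimators over the set of rank-$r$ matrices (Baraud et al., 2017) have no known efficient implementation. Bounds for the weighted trace norm (Foygel et al., 2011) ask for order $k\log k$ samples and a Lipschitz loss.

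We view the sample as the edges of a multigraph and normalize each vertex by its observed degree. After a rescaling that costs little, every low-rank model has a small nuclear norm in these coordinates. We then maximize a penalized likelihood. Conditional on the multigraph, the noise reduces to a random signing of its edges, which we control without any factor of $\log k$.

We call this estimator degree-normalized (DegNorm) MLE, and we show that (i) for every $P$, it competes with the best rank-$r$ model from linearly many samples, with factor one in log-loss and a universal factor in Hellinger distance, (ii) its sample size is optimal up to logarithms for the larger class it competes with, and (iii) under a standard hardness hypothesis, misspecification has a computational cost that is absent in the exact setting. Results (i) and (ii) are unconditional.

## 2 Background: Low-Rank Distributions and Spectral Estimators

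For nonnegative matrices let $H^2(P,Q)=\sum_{ij}(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2$. We write $\|\cdot\|_1$ for the entrywise norm and $\|\cdot\|_*$ for the nuclear norm. Distributions satisfy $H^2\le \mathrm{KL}$ and $H^2\le\|P-Q\|_1\le 2H$. For a distribution $P$ and an unnormalized $M$, we use
$$D(P\|M)=\sum_{ij}P_{ij}\log\frac{P_{ij}}{M_{ij}}-1+\sum_{ij}M_{ij}.$$
This equals $\mathrm{KL}$ on distributions, and normalizing $M$ never increases it. We abbreviate $Pf=\sum_{ij}P_{ij}f_{ij}$. Functions of matrices act entrywise, and $C,c$ are positive universal constants that may change between lines.

**Theorem 1** (Jain & Orlitsky, 2020). *If $P$ has rank at most $r$, a polynomial-time algorithm with $O(kr\varepsilon^{-2}\log^2(r/\varepsilon))$ samples achieves $\|\hat P-P\|_1=O(\varepsilon)$ with high probability. Every estimator needs $\Omega(kr/\varepsilon^2)$ samples.*

**The issue with misspecification.** Spectral estimators keep the leading singular directions of the degree-normalized counts. A low-rank signal can be far from uniform while all its nontrivial singular values are about $1/\sqrt r$, as in a Hadamard pattern. Mixing in a block-diagonal distribution with weight $\eta$, on unrelated blocks, adds as many singular values of size $\eta$ as we like. Once $\eta>1/\sqrt r$, truncation keeps the contamination and drops the signal. We want a guarantee whose dependence on the approximation error does not involve $r$ or $k$. For related works see Appendix C.

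## 3 Low-Rank Models under Degree Normalization

Let $Q$ be a distribution with row sums $q_i$ and column sums $q'_j$. Define
$$\tilde Q_{ij}=\frac{Q_{ij}}{\sqrt{q_iq'_j}},\qquad \rho(Q)=\|\tilde Q\|_*,$$
with $0/0=0$. The singular values of $\tilde Q$ are the canonical correlations of $Q$, including the trivial one. By Cauchy–Schwarz the largest equals one. Hence
$$1\le\rho(Q)\le\operatorname{rank}(Q).$$

**Degree weights.** We observe $2n$ i.i.d. pairs from an arbitrary $P$ with marginals $p,p'$. Let $\tau=n/k\ge2$ and $L=18\log\tau$. The first $n$ pairs form a bipartite multigraph with row degrees $d_i$ and column degrees $d'_j$. Set
$$\mu_i=\frac{d_i+\tau}{2n},\qquad \nu_j=\frac{d'_j+\tau}{2n},\qquad \pi_{ij}=\mu_i\nu_j .$$
Both $\mu$ and $\nu$ are probability vectors with entries at least $1/(2k)$. For a floor $\beta\in(0,1]$ and a matrix $X$, define
$$(M_X)_{ij}=\pi_{ij}(X_{ij}+\beta),\qquad \|X\|_\pi=\big\|\mathrm{diag}(\mu)^{1/2}\,X\,\mathrm{diag}(\nu)^{1/2}\big\|_* .$$
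We search over the box $\mathcal X=[0,\tau]^{k\times k}$.

The marginals of a competitor $Q$ may differ from those of $P$, and in a sparse sample many degrees are far from their means. The next lemma shows that $Q$ still has a good representative in $\mathcal X$.

**Lemma 1.** *There is a random variable $\gamma\ge0$, determined by $P$ and the first half of the sample, with $\mathbb E\gamma\le3/\tau$ and the following properties.*

*(a) For all sets $I$ of rows and $J$ of columns, $p(I)+p'(J)\le4\mu(I)+4\nu(J)+\gamma$.*

*(b) For every distribution $Q$ there is $X^Q\in\mathcal X$ with $\|X^Q\|_\pi\le4\rho(Q)$ such that, with $e_Q=\gamma+16\rho(Q)/\tau$,*
$$D(P\|M_{X^Q})\le \mathrm{KL}(P\|Q)+e_Q+\beta,\qquad H^2(P,M_{X^Q})\le15H^2(P,Q)+12e_Q+3\beta .$$

## 4 Agnostic Learning from Linearly Many Samples

### 4.1 Guarantees for DegNorm MLE

Let $P_n$ be the empirical distribution of the second half of the sample, and set
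$$\lambda=\frac{1000\,L^{5/2}}{\sqrt{\beta\tau}},\qquad F_n(X)=-P_n\log(X+\beta)+\pi X+\lambda\|X\|_\pi .$$
DegNorm MLE takes any $\hat X\in\mathcal X$ with $F_n(\hat X)\le\min_{\mathcal X}F_n+1/\tau$ and returns the distribution $\hat P\propto M_{\hat X}$. This takes polynomial time (Appendix A).

**Theorem 2.** *Suppose $\lambda L\le1$. For every $P$ there is a random variable $\xi\ge0$ with $\mathbb E\xi\le C\lambda$ such that, simultaneously for all distributions $Q$,*
$$\mathrm{KL}(P\|\hat P)\le \mathrm{KL}(P\|Q)+9\lambda\rho(Q)+\beta+\xi,$$
$$H^2(P,\hat P)\le C\big(H^2(P,Q)+\lambda\rho(Q)+\beta+\xi\big).$$

**Corollary 1.** *Let $r\ge1$ and $\varepsilon\in(0,1]$. With $O(kr^2\varepsilon^{-3}\log^5(2r/\varepsilon))$ samples, for every $P$,*
$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\inf_Q\mathrm{KL}(P\|Q)+\varepsilon,\qquad \mathbb E\,H^2(P,\hat P)\le C\inf_Q H^2(P,Q)+\varepsilon,$$
$$\mathbb E\|\hat P-P\|_1\le C\inf_Q\sqrt{\|P-Q\|_1}+2\sqrt\varepsilon .$$
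*The infima range over all distributions with $\rho(Q)\le r$, which include all those of rank at most $r$.*

All proofs are in Appendix B. Here we explain the two main steps. First, the log-loss has slope up to $1/\beta$, which suggests noise of variance $1/\beta^2$. We compare $\hat X$ with the population optimum for a slightly larger penalty. Its optimality conditions show that almost every row and column puts little mass where the slope is large, and the variance drops to $1/\beta$.

Second, the operator norm of the noise can be large when $\tau\ll\log k$, since $P$ may contain many small dense blocks. Entrywise bounded matrices cannot exploit these directions, as the next lemma shows.

**Lemma 2.** *Fix probability vectors $\mu,\nu$ with entries at least $1/(2k)$, and suppose $\beta\tau\ge L$. Let $w\in[0,1/\beta]^{k\times k}$ satisfy $\sum_jP_{ij}w_{ij}\le2\mu_i$ and $\sum_iP_{ij}w_{ij}\le2\nu_j$ for all $i,j$. For i.i.d. edges $e_1,\dots,e_n\sim P$ and independent uniform signs $s_l$,*
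$$\mathbb E\sup_{Z\in[-\tau,\tau]^{k\times k}}\left[\frac1n\sum_{l=1}^n s_lw_{e_l}Z_{e_l}-\frac{30L^{3/2}}{\sqrt{\beta\tau}}\|Z\|_\pi\right]\le\frac{44}\tau .$$

### 4.2 A Matching Lower Bound

For the class $\rho\le r$, the exponents of $k$, $r$ and $\varepsilon$ in the first two guarantees are optimal. This holds even without misspecification and with unlimited computation.

**Theorem 3.** *Let $r\ge4$, $\varepsilon\le1/32$ and $k\ge r^2/\varepsilon^2$. Any estimator with $\mathbb EH^2(P,\hat P)\le\varepsilon$ for all $P$ with $\rho(P)\le r$ uses $\Omega(kr^2/\varepsilon^3)$ samples. The same holds for $\mathrm{KL}$.*

## 5 The Computational Cost of Misspecification

If we only compete with rank-$r$ models, two improvements look plausible. One is a near-linear dependence on $r$, as in Theorem 1. The other is a constant factor in total variation. We give evidence against both.

**Block models.** A *kernel* is a function $W\ge0$ on a finite set $\Omega\times\Omega$ whose rows and columns average to one. Let $\sigma(W)$ be the operator norm of $W-1$ on $L^2$ of the uniform measure. Draw i.i.d. uniform labels $x_i,y_j\in\Omega$, and then independent counts with laws $\mathrm{Poisson}(\tau W(x_i,y_j)/k)$. Call the law of the counts $\mathbb P_W$. The null law $\mathbb P_1$ corresponds to $W\equiv1$.

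**Hypothesis KS.** *There is $c>0$ such that, for any fixed $W$ and $\tau$ with $\tau\sigma(W)^2\le c$, no polynomial-time test accepts with probability $o(1)$ under $\mathbb P_1$ and $\Omega(1)$ under $\mathbb P_W$ as $k\to\infty$.*

This is a one-sided form of the conjectured hardness below the Kesten–Stigum threshold $\tau\sigma^2=1$ (Decelle et al., 2011), with an arbitrary constant of slack. It is unproved. Its analogue for low-degree polynomials follows from a standard calculation (Hopkins & Steurer, 2017; Bandeira et al., 2021), which we include for our sampling model.

**Lemma 3.** *If $\tau\sigma(W)^2\le c$ for a small universal $c$, every polynomial $f$ of the counts with degree at most $k/|\Omega|^2$ satisfies $(\mathbb E_Wf)^2\le2\cdot5^{|\Omega|^2}\,\mathbb E_1f^2$.*

**Theorem 4.** *Assume Hypothesis KS, and let $Q$ range over distributions of rank at most $r$. Fix any constants $K,t\ge1$. No polynomial-time learner achieves either of the following with probability $1/2$ for all $k$, $r$ and $P$.*

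*(a) From $O(kr^{9/8})$ samples, $H^2(P,\hat P)\le K\inf_QH^2(P,Q)+10^{-3}$, or the same guarantee for $\mathrm{KL}$.*

*(b) For every $\varepsilon>0$, from $O_\varepsilon(kr^t)$ samples, $\|\hat P-P\|_1\le K\inf_Q\|P-Q\|_1+\varepsilon$.*

The example behind (a) is $W(x,y)=1+\sin(\frac\pi4\langle x,y\rangle)$ on the hypercube. Its nontrivial singular values are at most $2^{-d/2}$. However, it is the square of a function with half the frequency, and truncating that function gives a nonnegative approximation of rank at most $2^{0.882d}$.

**Limitations.** There are three. First, our estimator is improper, and for exactly low-rank $P$ Theorem 1 uses fewer samples. Second, Theorem 3 concerns the class $\rho\le r$. For rank-$r$ competitors alone, we only place the efficient exponent of $r$ between $9/8$ and $2$, and the lower end is conditional. Third, Theorem 4 excludes a constant factor in total variation but does not show that the square root in Corollary 1 is optimal.

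## 6 Conclusion

Any distribution over pairs can be learned efficiently, from linearly many samples, about as well as its best low-rank approximation in log-loss or Hellinger distance. Normalizing by observed degrees makes one convex program sufficient, with no assumption on the marginals or on the size of the entries. Under Hypothesis KS, tolerating misspecification forces a polynomially larger dependence on the rank.

## A Algorithm for DegNorm MLE

Given $2n$ pairs and the floor $\beta$:

1. Compute $\mu,\nu$ from the degrees of the first $n$ pairs.
2. Using the other $n$ pairs, minimize $F_n$ over $\mathcal X$ to accuracy $1/\tau$.
3. Return $\hat P_{ij}\propto\mu_i\nu_j(\hat X_{ij}+\beta)$.

**Computational complexity.** The objective is convex and $(1/\beta+1+\lambda)$-Lipschitz in Frobenius norm, and $\mathcal X$ has diameter $k\tau$. Under the condition of Theorem 2 we have $\beta\ge1/\tau$. Projected subgradient descent therefore needs $\mathrm{poly}(k,\tau)$ steps, each with one SVD.

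**Low-rank output.** Comparing with $X=0$ gives $\lambda\|\hat X\|_\pi\le\log(1+\tau/\beta)+1/\tau\le L$. Keeping the top $m$ terms of the weighted SVD changes $\hat X$ by at most $\|\hat X\|_\pi/\sqrt m$ in $L^2(\pi)$. Since $M_{\hat X}$ has mass at least $\beta$, this gives a real matrix of rank at most $m+1$ within $\ell_1$ distance $L/(\lambda\beta\sqrt m)$ of $\hat P$. In Corollary 1, rank $\mathrm{poly}(r/\varepsilon)$ thus suffices for an extra $\ell_1$ error of $\varepsilon$.

## B Proofs

Besides the Chernoff, Hoeffding and Bernstein inequalities, we use two published results.

**Grothendieck's inequality.** If $x^\top Ny\le b$ for all sign vectors $x,y$, then $\sum_{ij}N_{ij}\langle u_i,v_j\rangle\le2b$ for all vectors $u_i,v_j$ of Euclidean norm at most one.

**Contraction with an offset** (Meir & Zhang, 2003). Suppose $|g_l(X)-g_l(X')|\le|h_l(X)-h_l(X')|$ for all $l,X,X'$. Then for any function $\phi$ and independent uniform signs,
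$$\mathbb E\sup_X\Big[\phi(X)+\sum_ls_lg_l(X)\Big]\le\mathbb E\sup_X\Big[\phi(X)+\sum_ls_lh_l(X)\Big].$$

### B.1 Proof for Lemma 1

Primes denote the column versions of row quantities. Let $\omega_i=p_i/(4\mu_i)$ and
$$\gamma=\sum_ip_i(\omega_i-1)_++\sum_jp'_j(\omega'_j-1)_+ .$$
We have $\omega_i=np_i/(2d_i+2\tau)\le np_i/(2\tau)$. Moreover, $\omega_i>1$ requires $d_i<np_i/2$, which has probability at most $e^{-np_i/8}$. Since $xe^{-x/8}\le3$, we get $\mathbb E\gamma\le3/\tau$. Part (a) follows from $(p_i-4\mu_i)_+\le p_i(\omega_i-1)_+$.

**The representative.** Write $\rho=\rho(Q)$. The SVD gives $\tilde Q_{ij}=\langle f_i,f'_j\rangle$ with $\sum_i\|f_i\|^2=\sum_j\|f'_j\|^2=\rho$. Define
$$x_i=\frac{4\|f_i\|^2}{\tau\mu_i},\qquad y_i=\frac{4\mu_i}{\max(1,x_i)},\qquad c_i=\min\big(1,\sqrt{y_i/q_i}\big),$$
with $c_i=1$ if $q_i=0$. Let $\bar Q_{ij}=c_ic'_jQ_{ij}$ and $X^Q_{ij}=\bar Q_{ij}/\pi_{ij}\ge0$.

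Then $X^Q_{ij}=\langle u_i,u'_j\rangle$ with $u_i=c_i\sqrt{q_i}f_i/\mu_i$. From $c_i^2q_i\le y_i$ we get $\|u_i\|^2\le\tau$ and $\mu_i\|u_i\|^2\le4\|f_i\|^2$. Hence $X^Q\in\mathcal X$ and $\|X^Q\|_\pi\le4\rho$.

Let $\Gamma=\sum_ip_i\log_+(p_i/y_i)+\sum_jp'_j\log_+(p'_j/y'_j)$. Using $\omega\log_+x\le\omega\log_+\omega+x$,
$$p_i\log_+(p_i/y_i)\le p_i\log_+\omega_i+p_i\log_+x_i\le2p_i\log_+\omega_i+4\mu_ix_i .$$
Summing gives $\Gamma\le2\gamma+32\rho/\tau=2e_Q$.

**Log-loss.** Assume $\mathrm{KL}(P\|Q)<\infty$. Then
$$D(P\|\bar Q)-\mathrm{KL}(P\|Q)=\sum_ip_i\log\frac1{c_i}+\sum_jp'_j\log\frac1{c'_j}-\sum_{ij}Q_{ij}(1-c_ic'_j).$$
Since $1-cc'\ge\frac12(1-c^2)+\frac12(1-c'^2)$, this is at most a sum of row and column terms. The term of row $i$ is zero if $q_i\le y_i$. Otherwise it is
$$\tfrac12\Big(p_i\log\frac{q_i}{y_i}-q_i+y_i\Big)=\tfrac12\int_{y_i}^{q_i}\Big(\frac{p_i}z-1\Big)dz\le\tfrac12p_i\log_+\frac{p_i}{y_i}.$$
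The total is at most $\Gamma/2\le e_Q$. Passing from $\bar Q$ to $M_{X^Q}=\bar Q+\beta\pi$ increases $D$ by at most $\beta$.

**Hellinger distance.** Since $\sqrt{cc'}\ge\min(c,c')$,
$$H^2(Q,\bar Q)\le\sum_iq_i(1-c_i)^2+\sum_jq'_j(1-c'_j)^2 .$$
Each row term satisfies
$$q_i(1-c_i)^2=(\sqrt{q_i}-\sqrt{y_i})_+^2\le2(\sqrt{q_i}-\sqrt{p_i})^2+2p_i\log_+(p_i/y_i).$$
Taking marginals does not increase $H$, so $H^2(Q,\bar Q)\le4H^2(P,Q)+2\Gamma$. Also $H^2(\bar Q,M_{X^Q})\le\beta$. The triangle inequality along $P,Q,\bar Q,M_{X^Q}$ finishes the proof. ∎

### B.2 Proof for Lemma 2

**Overloaded vertices.** Define the load of row $i$ as $\ell_i=\frac1n\sum_lw_{e_l}\mathbf 1[e_l\text{ is in row }i]$. The variable $S=\beta n\ell_i$ is a sum of independent $[0,1]$ variables. Its mean is at most $m=2\beta n\mu_i$, and $m\ge\beta\tau$. Chernoff's bound gives $\Pr[S\ge x]\le e^{-x/6}$ for $x\ge2m$. Therefore $\mathbb E\,S\mathbf 1[S>2m]\le(2m+6)e^{-m/3}$, and
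$$\mathbb E\,\ell_i\mathbf 1[\ell_i>4\mu_i]\le16\mu_ie^{-\beta\tau/3}.$$
The same holds for columns. Delete every edge that touches a row with load above $4\mu_i$ or a column with load above $4\nu_j$. This changes the expected supremum by at most $32\tau e^{-\beta\tau/3}\le32/\tau$.

Now condition on the edges. Let $N_{ij}$ be the sum of $s_lw_{e_l}/n$ over the remaining edges $e_l=(i,j)$. The absolute row and column sums of $N$ are at most $4\mu_i$ and $4\nu_j$. In any block $I\times J$, the squared coefficients $(w_{e_l}/n)^2$ of the remaining edges sum to at most $4\min(\mu(I),\nu(J))/(\beta n)$.

**All blocks at once.** Let $T=\lceil2\log_2\tau\rceil$ and $\delta=2^{-T}$. Write $\bar\mu(I)=\max(\mu(I),\delta)$ and $\bar\nu(J)=\max(\nu(J),\delta)$. Let $\Pi$ be the product distribution on $\{0,\pm1\}^k$ that gives each of $\pm1$ probability $\delta/2$.

Take $x,y\in\{0,\pm1\}^k$ with nonempty supports $I,J$. We have $\log(2/\delta)\le L$, $|I|\le2k\mu(I)$ and $|J|\le2k\nu(J)$. Hence
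$$\log\frac{\tau^2}{\Pi(x)\Pi(y)}\le2L(|I|+|J|)+4\delta k\le9Lk\max(\bar\mu(I),\bar\nu(J)).$$
Apply Hoeffding's inequality to $x^\top Ny$ with failure probability $\Pi(x)\Pi(y)/\tau^2$. By a union bound, with probability at least $1-\tau^{-2}$ all such pairs satisfy
$$x^\top Ny\le9\sqrt{\frac{L\,\bar\mu(I)\bar\nu(J)}{\beta\tau}}. \tag{1}$$
The supremum is always at most $\tau\|N\|_1\le4\tau$, so the failure event contributes at most $4/\tau$.

**Level sets.** Assume (1), and take $Z\ne0$ with $z=\|Z\|_\pi$. The SVD gives $Z_{ij}=\langle u_i,v_j\rangle$ with $\sum_i\mu_i\|u_i\|^2=\sum_j\nu_j\|v_j\|^2=z$. Let
$$I_0=\{i:\|u_i\|^2\le z\},\qquad I_h=\{i:2^{h-1}z<\|u_i\|^2\le2^hz\}\quad(1\le h\le T),$$
and define $J_h$ similarly. The remaining rows have $\mu$-mass at most $\delta\le\tau^{-2}$, and likewise for columns. Since $|Z_{ij}|\le\tau$, together they contribute at most $8/\tau$ to $\sum_{ij}N_{ij}Z_{ij}$.

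We have $\sum_h2^h\bar\mu(I_h)\le1+2+2^{T+1}\delta=5$. By Cauchy–Schwarz, $\sum_h\sqrt{2^h\bar\mu(I_h)}\le\sqrt{5(T+1)}$, and the same holds for columns. Apply (1) and Grothendieck's inequality to each block $I_h\times J_{h'}$. The blocks contribute at most
$$18\sqrt{\frac L{\beta\tau}}\cdot5(T+1)\,z\le\frac{30L^{3/2}}{\sqrt{\beta\tau}}\,z,$$
because $T+1\le L/3$. The three remainders sum to $44/\tau$. ∎

### B.3 Proof for Theorem 2 and Corollary 1

The condition $\lambda L\le1$ implies $\beta\tau\ge L$. Condition on the first half of the sample, and define
$$R(X)=-P\log(X+\beta)+\pi X,\qquad\lambda_*=\frac{\lambda L}{L-1/4}\in[\lambda,2\lambda].$$
The difference $R(X)-D(P\|M_X)$ does not depend on $X$. Let $X^*$ minimize $R+\lambda_*\|\cdot\|_\pi$ over $\mathcal X$, and put $a=X^*+\beta$. First-order optimality gives, for every $X\in\mathcal X$ and $b=X+\beta$,
$$P(1-b/a)+\pi(b-a)\ge\lambda_*(\|X^*\|_\pi-\|X\|_\pi). \tag{2}$$
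The proof has four parts.

**Part 1: uniform deviation.** Let $g_X=2(a-b)/(a+b)\in[-2,2]$ and
$$\xi_1=\sup_{X\in\mathcal X}\Big[(P-P_n)g_X-\frac\lambda{4L}\|X-X^*\|_\pi\Big]\ge0 .$$
We show that $\mathbb E\xi_1\le C(1/\tau+\lambda^2)$.

Let $I=\{i:\sum_jP_{ij}/a_{ij}>2\mu_i\}$, and let $J$ be the analogous set of columns. Apply (2) to the matrix $X$ that equals $\tau$ on the rows in $I$ and zero elsewhere. It satisfies $\|X\|_\pi=\tau\sqrt{\mu(I)}$, $\pi X=\tau\mu(I)$ and $P(X/a)\ge2\tau\mu(I)$. Since $P(X^*/a)\le1$, we obtain
$$\mu(I)\le1/\tau+\lambda_*\sqrt{\mu(I)}.$$
Thus $\mu(I)\le2/\tau+\lambda_*^2$, and the same bound holds for $\nu(J)$.

Let $O$ be the set of pairs with $i\in I$ or $j\in J$. Lemma 1(a) gives $P(O)\le16/\tau+8\lambda_*^2+\gamma$. The entries in $O$ contribute at most $2(P+P_n)(O)$ to $\xi_1$, which has conditional mean $4P(O)$.

Set $w=1/a$ outside $O$ and $w=0$ on $O$. Then $w$ satisfies the assumptions of Lemma 2. Each entry of $g_X$ has derivative of magnitude $4a/(a+b)^2\le4/a$ in the corresponding entry of $X$. Symmetrize with an independent copy of the second half, splitting the penalty equally between the two copies, and apply contraction. The rest of $\xi_1$ then has conditional mean at most
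$$8\,\mathbb E\sup_{Z\in[-\tau,\tau]^{k\times k}}\Big[\frac1n\sum_ls_lw_{e_l}Z_{e_l}-\frac\lambda{32L}\|Z\|_\pi\Big]\le\frac{352}\tau ,$$
by Lemma 2 and $1000/32\ge30$. Averaging over the first half proves the claim.

**Part 2: an oracle inequality.** Now let $b=\hat X+\beta$, $x=b/a$ and $\Delta=\|X^*\|_\pi-\|\hat X\|_\pi$. Define
$$T_1=P(1-x)+\pi(b-a),\qquad T_2=P\,\frac{(1-x)^2}{1+x}.$$
Then $T_1+T_2=Pg_{\hat X}+\pi(b-a)$, and $T_1\ge\lambda_*\Delta$ by (2).

Compare $F_n(\hat X)$ with $F_n$ at the midpoint $(\hat X+X^*)/2$. Since $\log\frac{a+b}{2b}\ge\frac{a-b}{a+b}$, we get $P_ng_{\hat X}+\pi(b-a)\le\lambda\Delta+2/\tau$. Therefore
$$T_1+T_2\le\lambda\Delta+\frac\lambda{4L}\|\hat X-X^*\|_\pi+\xi_1+\frac2\tau .$$

Next, every entry satisfies $x-1-\log x\le L(1-x)^2/(1+x)$. For $x\ge1/2$, the left side is at most $(1-x)^2/x\le3(1-x)^2/(1+x)$. For $x<1/2$, it is at most $\log(1+\tau/\beta)\le3\log\tau$, while $(1-x)^2/(1+x)\ge1/6$. Hence
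$$R(\hat X)-R(X^*)\le T_1+LT_2=L(T_1+T_2)-(L-1)T_1 .$$
Our choice of $\lambda_*$ gives $L\lambda-(L-1)\lambda_*=\frac34\lambda_*$. With $\xi_0=L(\xi_1+2/\tau)$, the right side is at most
$$\tfrac34\lambda_*\Delta+\tfrac14\lambda_*(\|X^*\|_\pi+\|\hat X\|_\pi)+\xi_0=\lambda_*\|X^*\|_\pi-\tfrac12\lambda_*\|\hat X\|_\pi+\xi_0 .$$
By the optimality of $X^*$, for all $X\in\mathcal X$,
$$R(\hat X)+\tfrac12\lambda_*\|\hat X\|_\pi\le R(X)+\lambda_*\|X\|_\pi+\xi_0. \tag{3}$$
Set $\xi=\xi_0+\gamma$. Then $\mathbb E\xi\le CL(1/\tau+\lambda^2)\le C\lambda$.

**Part 3: log-loss.** Take $X=X^Q$ in (3). By Lemma 1(b),
$$\mathrm{KL}(P\|\hat P)\le D(P\|M_{\hat X})\le\mathrm{KL}(P\|Q)+e_Q+\beta+8\lambda\rho(Q)+\xi_0 .$$
Since $16/\tau\le\lambda$, this is the first claim.

**Part 4: Hellinger distance.** Let $A=M_{X^Q}$ and $B=M_{\hat X}$. Put $h=H(P,A)$, $g=(A-B)/(A+B)$ and $V=\sum(A+B)g^2$, where sums run over all entries. Take $X=(\hat X+X^Q)/2$ in (3). After the triangle inequality the terms in $\|\hat X\|_\pi$ cancel, leaving
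$$\sum P\log\frac{A+B}{2B}+\frac12\sum(B-A)\le4\lambda\rho(Q)+\xi_0 .$$
The logarithm is at least $g$, and $\sum Ag+\frac12\sum(B-A)=V/2$. Using $A-P=2\sqrt A(\sqrt A-\sqrt P)-(\sqrt A-\sqrt P)^2$ and $|g|\le1$,
$$\sum(A-P)g\le2h\sqrt V+h^2\le V/4+5h^2 .$$
Together these give $H^2(A,B)\le V\le16\lambda\rho(Q)+4\xi_0+20h^2$.

The vector $\sqrt{\hat P}$ is the unit vector nearest to $\sqrt B$. Hence $H(P,\hat P)\le2H(P,B)\le2(h+\sqrt V)$. Bounding $h^2$ by Lemma 1(b) proves the second claim.

**The corollary.** Take $\beta=c\varepsilon$ with $c$ small, and then $\tau=\lceil Cr^2\varepsilon^{-3}\log^5(2r/\varepsilon)\rceil$ with $C$ large. This gives $\lambda r\le c\varepsilon$. It also gives $\beta\ge c\tau^{-1/3}$, so $\lambda L\le1$ for large $C$. Taking expectations in Theorem 2 proves the first two bounds. The third follows from $H^2\le\|\cdot\|_1\le2H$ and Jensen's inequality. ∎

### B.4 Proof for Theorem 3

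Let $\alpha=8\varepsilon\le1/4$ and $m=\lfloor(r/(16\alpha))^2\rfloor\ge1$. Let $k_0\ge k/4$ be the largest multiple of $2m$ below $k$. We use the symbols $\{0\}\cup[k_0]$.

Split the columns $[k_0]$ into $m$ equal groups, and split each group into two halves. A *cell* is a row in $[k_0]$ together with a group. For each cell draw an independent uniform sign. Let $S_{ij}$ equal this sign on the first half of the cell and its negative on the second. For $i,j\in[k_0]$ define
$$P_{i0}=P_{0j}=\frac{1-\alpha}{2k_0},\qquad P_{ij}=\frac{\alpha(1+S_{ij})}{k_0^2},$$
and set all other entries to zero.

Row $0$ and column $0$ of $\tilde P$ each have Euclidean norm at most one. The marginals on $[k_0]$ are at least $1/(4k_0)$. Since $S$ has rank at most $m$, we have $\|S\|_*\le\sqrt m\,k_0$. Hence $\rho(P)\le2+4\alpha(1+\sqrt m)\le r$.

Each cell has mass $\alpha/(k_0m)$. With at most $k_0m/(2\alpha)$ samples, it is unobserved with probability at least $1/2$. In that case its sign is uniform given the data. The two possibilities have disjoint supports, so their squared Hellinger distance within the cell is $2\alpha/(k_0m)$. Any estimate has average squared error at least a quarter of this.

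Summing over cells gives $\mathbb EH^2\ge\alpha/4>\varepsilon$. Thus more than $k_0m/(2\alpha)=\Omega(kr^2/\varepsilon^3)$ samples are needed. The claim for $\mathrm{KL}$ follows from $H^2\le\mathrm{KL}$. ∎

### B.5 Proof for Lemma 3

Let $F=W-1$ and $m=\tau/k$. The degree-$t$ orthonormal Charlier polynomial for $\mathrm{Poisson}(m)$ has mean $(\sqrt m\,u)^t/\sqrt{t!}$ under $\mathrm{Poisson}(m(1+u))$. Expanding in products of these polynomials gives
$$\sup_f\frac{(\mathbb E_Wf)^2}{\mathbb E_1f^2}=\sum_{t\le k/|\Omega|^2}\frac{\mathbb EY^t}{t!},\qquad Y=\frac\tau k\sum_{ij}F(x_i,y_j)F(x'_i,y'_j),$$
where the primed labels are an independent copy.

Let $\varphi$ and $\psi$ be the vectors of left and right singular functions of $F$ with nonzero singular values. Put
$$S=k^{-1/2}\sum_i\varphi(x_i)\otimes\varphi(x'_i),\qquad S'=k^{-1/2}\sum_j\psi(y_j)\otimes\psi(y'_j).$$
Then $|Y|\le\tau\sigma^2\|S\|\|S'\|$. The vectors $\varphi(x_i)\otimes\varphi(x'_i)$ are centered, have identity covariance and norm at most $|\Omega|$, and lie in dimension at most $|\Omega|^2$.

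For a unit vector $\theta$ and $1\le t\le k/|\Omega|^2$, Bernstein's inequality gives
$$\|\langle\theta,S\rangle\|_{L^{2t}}\le C\big(\sqrt t+t|\Omega|/\sqrt k\big)\le2C\sqrt t .$$
A $1/2$-net of the sphere then gives $\mathbb E\|S\|^{2t}\le5^{|\Omega|^2}C^tt!$, and likewise for $S'$. The series is at most $5^{|\Omega|^2}\sum_t(C\tau\sigma^2)^t\le2\cdot5^{|\Omega|^2}$. ∎

### B.6 Proof for Theorem 4

**From learning to testing.** Under $\mathbb P_W$, given the labels and the total count, the observed pairs in random order are i.i.d. from $P_{ij}\propto W(x_i,y_j)$. Under $\mathbb P_1$ they are i.i.d. from the uniform distribution $U$. A kernel $V$ of rank at most $r$ gives a competitor $Q_{ij}\propto V(x_i,y_j)$. As $k\to\infty$, the distances between $P$, $Q$ and $U$ converge in probability to those between the densities $W$, $V$ and $1$.

Suppose $W\not\equiv1$, and a learner with $(\tau-2)k$ samples achieves $\|\hat P-P\|_1\le\frac13\|P-U\|_1$ with probability $1/2-o(1)$. On that event, the set $E=\{\hat P>U\}$ satisfies
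$$P(E)-U(E)\ge\tfrac12\|\hat P-U\|_1-\tfrac12\|\hat P-P\|_1\ge\tfrac16\|P-U\|_1 .$$
With probability $1-o(1)$, another $k$ samples are available. Accept if their frequency in $E$ exceeds $U(E)+\mathbb E|W-1|/12$. This test accepts with probability $o(1)$ under $\mathbb P_1$ and at least $1/2-o(1)$ under $\mathbb P_W$. It contradicts Hypothesis KS if $\tau\sigma(W)^2\le c$. It remains to construct the kernels.

**Part (a).** Here $\pi$ denotes the usual constant. Let $\Omega=\{\pm1\}^d$, $z_l=x_ly_l$ and $s=\sum_lz_l$. Set
$$W=1+\sin(\pi s/4)=G^2,\qquad G=\cos(\pi s/8)+\sin(\pi s/8).$$
We use the expansion $e^{\mathrm i\theta s}=\prod_l(\cos\theta+\mathrm iz_l\sin\theta)$. The singular values of $W-1$ are the absolute values of its Fourier coefficients in $z$, so $\sigma(W)=2^{-d/2}$. Also $\mathbb EW=1$ and $\mathbb E|W-1|\ge\mathbb E\sin^2(\pi s/4)=1/2$.

The Fourier weight of $G$ is distributed over degrees as $\mathrm{Binomial}(d,\sin^2(\pi/8))$, and $\sin^2(\pi/8)<0.147$. Let $G_0$ be the part of $G$ of degree at most $0.15d$. Then $\eta=\mathbb E(G-G_0)^2\le e^{-cd}$, and $\mathbb E|W-G_0^2|\le2\sqrt\eta$.

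With $\delta=\eta^{1/4}$, define the kernel $V=(G_0^2+\delta)/(\mathbb EG_0^2+\delta)$. It has degree at most $0.3d$ in $z$, and each monomial has rank one. Its rank is therefore at most
$$\sum_{j\le0.3d}\binom dj\le r:=\lceil2^{0.882d}\rceil .$$
Since $W\le2$ and $\mathbb EG_0^2\le1$,
$$H^2(W,V)\le\mathrm{KL}(W\|V)\le\frac2\delta\,\mathbb E|W-G_0^2|+\delta\le5\eta^{1/4}.$$

Fix a large $d$ and let $k\to\infty$. Either guarantee in (a) gives $H^2(P,\hat P)\le2\cdot10^{-3}$, and hence $\|\hat P-P\|_1<0.09<\frac13\|P-U\|_1$. Finally, $\tau=O(r^{9/8})=O(2^{0.993d})$, so $\tau\sigma(W)^2\le c$ for large $d$.

**Part (b).** We may assume that $t$ is an integer. Let $\theta_h=h/t$ for $0\le h\le t$. By Vandermonde inversion there are reals $b_h$ with $\sum_hb_h\theta_h^j=\mathbf 1[j=1]$ for $0\le j\le t$. Let $\kappa=\sum_h|b_h|$, and fix $m$ with $\sqrt{m/2}-\kappa>3(K+1)\kappa$. On $\{\pm1\}^m$ define
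$$\Psi(z)=\sum_hb_h\prod_{l=1}^m(1+\theta_hz_l),\qquad F(z)=\sum_lz_l-\Psi(z).$$
Each product is a probability density, so $\mathbb E|\Psi|\le\kappa$. The Fourier coefficients of $F$ vanish in degrees at most $t$, and the others are at most $\kappa$ in absolute value.

Let $\mathsf H$ be a Hadamard matrix of order $N$, a power of two, and let $\Omega=(\{\pm1\}\times[N])^m$. For $x=(s_l,u_l)_l$ and $y=(s'_l,v_l)_l$, set $z_l=s_ls'_l\mathsf H_{u_lv_l}$. Given either label, $z$ is uniform. A monomial of degree $j$ in $z$ has rank $N^j$ and operator norm $N^{-j/2}$.

With $\alpha=1/(m+\kappa2^m)$, both $W=1+\alpha F$ and $V=1+\alpha\sum_lz_l$ are kernels. The rank of $V$ is at most $r=1+mN$, and
$$\mathbb E|W-V|\le\alpha\kappa,\qquad\mathbb E|W-1|\ge\alpha\big(\sqrt{m/2}-\kappa\big),\qquad\sigma(W)\le N^{-(t+1)/2},$$
where the middle bound uses Khintchine's inequality.

Take $\varepsilon=\alpha\kappa$, which does not depend on $N$. The guarantee in (b) gives
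$$\|\hat P-P\|_1\le(K+1)\alpha\kappa+o(1)<\tfrac13\|P-U\|_1 .$$
Here $\tau=O(N^t)$, so $\tau\sigma(W)^2=O(1/N)\le c$ for a large fixed $N$. ∎

## C Related Works

**Low-rank distributions.** The closest works are Huang et al. (2018) and Jain & Orlitsky (2020). Both normalize by degrees and reach a sample size linear in $k$ for exactly low-rank $P$. Chhor et al. (2024) give rank-adaptive estimators, with logarithmic factors. Falahatgar et al. (2016) obtain near-optimal log-loss rates through a nonconvex likelihood. Cao & Xie (2016) use a nuclear-norm constrained likelihood for well-specified Poisson models with entries bounded above and below.

**Matrix norms and sparse graphs.** The trace norm weighted by smoothed empirical marginals is due to Foygel et al. (2011), who study prediction of matrix entries. Grothendieck's inequality is used for generalization bounds by Srebro & Shraibman (2005), and the related factorization is used for sparse random graphs by Le et al. (2017) and Jain & Orlitsky (2020). Lemma 2 combines this approach with dyadic level sets, as in Bilu & Linial (2006). Our additions are the rescaling in Lemma 1 and the use of the population optimum to control the variance in each row and column for arbitrary $P$.

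**Robust density estimation.** Comparing a likelihood with its value at a midpoint is classical (van de Geer, 2000). Baraud et al. (2017) give Hellinger oracle inequalities for general models. Baraud & Birgé (2018) show that maximum likelihood has this robustness on convex models, and Part 4 of Appendix B.3 follows that principle.

**Hardness.** Ding et al. (2025) derive hardness of learning in block models from hardness of testing. The kernel in Theorem 4(a) is a nonnegative relative of the low-rank approximations to Hadamard matrices by Alman & Williams (2017) and Malykhin (2022). The kernel in Theorem 4(b) combines moment matching (Diakonikolas et al., 2017) with a composition in the style of pattern matrices (Sherstov, 2011).
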